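# A Faster Inexact Majorization-Minimization Method for Nondegenerate or Polyhedral Compositions with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a function $\varphi\circ\mathbf f$ that is bounded below, where $\varphi$ is the support function of a compact convex set and $\mathbf f$ has Lipschitz first and second derivatives. The inexact majorization-minimization method of Beck and Pan reduces its stationarity measure to $O(1/K)$ within $K$ evaluations of $\mathbf f$ and its Jacobian. We introduce a variant that also uses majorizers which agree with a quadratic model on a growing subspace. It remains a descent method with strongly stationary accumulation points. Under a nondegeneracy condition, it reduces the measure associated with any uniformly strongly convex majorizer to $O(K^{-8/7})$, which is the best exponent known even for smooth objectives. When $\varphi$ is polyhedral, it attains $O(K^{-1-\delta})$ with no nondegeneracy condition, for a small explicit $\delta>0$ depending only on $\varphi$. Both bounds are independent of the number of variables. They count evaluations, not the arithmetic performed on the model.

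## 1 Introduction

This paper concerns the composite problem

$$\min\{F(\mathbf x):=\varphi(\mathbf f(\mathbf x)):\mathbf x\in\mathbb R^n\},\qquad \varphi(\mathbf y):=\max_{\lambda\in C}\lambda^T\mathbf y, \tag{1}$$

where $C\subseteq\mathbb R^m$ is nonempty, compact and convex, and $\mathbf f:\mathbb R^n\to\mathbb R^m$ is smooth with Jacobian $\mathbf J$. The model includes finite minimax problems, $\ell_1$ fitting and exact penalty functions.

Beck and Pan [3] attach to a consistent majorizer $h$ of $F$ the measure

$$S(\mathbf x):=F(\mathbf x)-\inf_{\mathbf y}h(\mathbf y,\mathbf x),$$

and call its zeros *strongly stationary*. Their *inexact majorization-minimization (IMM)* method moves from $\mathbf x$ to an *approximate $\gamma$-vector*, that is, a point $\mathbf y$ with $F(\mathbf x)-h(\mathbf y,\mathbf x)\ge\gamma S(\mathbf x)$. Their main result [3, Theorem 3] shows that IMM is a descent method, that its accumulation points are strongly stationary, and that

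$$\min_{0\le j<K}S(\mathbf x^j)\le\frac{\Delta}{\gamma K},\qquad \Delta:=F(\mathbf x^0)-\inf F. \tag{2}$$

Thus $O(1/\varepsilon)$ evaluations suffice to reach $S\le\varepsilon$. The measure $S$ scales like a squared gradient norm, and all the bounds quoted below are converted to this scale.

The same order is known for other first-order methods for (1) [7, 10] and for smooth MM schemes [13]. Faster asymptotic rates hold under the Kurdyka–Łojasiewicz inequality [4], but they depend on the individual problem. Faster worst-case rates for (1) are available with full higher derivatives [15]. For *smooth* objectives with Lipschitz Hessians, $O(\varepsilon^{-7/8})$ gradients or Hessian-vector products suffice. This was shown up to logarithms in [1, 5] and without them in [14]. There are extensions to manifolds [9] and, for a different optimality measure, to bound constraints [17]. To the best of our knowledge, no dimension-free first-order bound of smaller order than $1/\varepsilon$ was known for $S$ in the nonsmooth model (1).

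Our goal is to obtain such bounds. We assume that $\mathbf f$ has Lipschitz first and second derivatives, that $F$ is bounded below, and that $h$ is uniformly strongly convex, as in [3, Section 5]. We construct one method that keeps the descent and accumulation point properties of IMM and finds a point with $S\le\varepsilon$ within

- $O(\sqrt m\,\varepsilon^{-7/8})$ evaluations, for any $C$, under a nondegeneracy condition (Theorem 1);
- $O(\varepsilon^{-1+\delta})$ evaluations, with $\delta=1/(24(2k+1)^k)$, whenever $C$ is a polytope of dimension $k$, with no nondegeneracy condition (Theorem 2).

The constants do not depend on $n$. The scope is narrower than that of [3, Theorem 3], and some restriction is necessary: without Lipschitz Hessians, the order $1/\varepsilon$ is optimal already for smooth objectives [6]. The method takes the Lipschitz constants as input, and for the first bound also a lower bound on the nondegeneracy modulus. The points with small $S$ are produced alongside the descent sequence and need not belong to it. The saving is in evaluations, and we claim none in arithmetic.

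Several ingredients are borrowed. Obtaining orthogonal residuals by subspace minimization is the principle behind conjugate gradients and the methods of [16], and subspaces were combined with MM in [8]. Working in epochs that end either with a long move or with a nearly stationary average follows [14]. Our acceptance rule is modeled on Ekeland's principle [11]. Our mixing step resembles Anderson's [2], and the step after it is a second-order correction [12]. What is new is the treatment of the changing multipliers and active sets, in Lemma 6 and in Section 5.

Section 2 states the assumptions and gives examples. Section 3 compares stationarity measures and introduces a stationarity test. Section 4 presents the method and proves the first bound. Section 5 treats polyhedral compositions. Two routine lemmas are proved in the appendix.

**Notations.** Norms are Euclidean for vectors and spectral for matrices. We have $\partial\varphi(\mathbf y)=\operatorname{argmax}_{\lambda\in C}\lambda^T\mathbf y$. For a convex set $B$ we write $\operatorname{par}B:=\operatorname{span}(B-B)$. The orthogonal projection on a closed convex set $B$ is $P_B$, and $P_V^\perp:=\mathbf I-P_V$ for a subspace $V$. An *evaluation* is the computation of $(\mathbf f(\mathbf x),\mathbf J(\mathbf x))$ at one point. Building $h(\cdot,\mathbf x)$ also counts as one evaluation.

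## 2 The Composite Model

### 2.1 Assumptions and Majorizers

**Assumption 1.** *The set $C$ lies in the unit ball, $F$ is bounded below, and $\mathbf f$ is twice differentiable. There are $L,\rho>0$ such that for every $\mu\in\mathbb R^m$ the function $\mu^T\mathbf f$ has an $L\|\mu\|$-Lipschitz gradient and a $\rho\|\mu\|$-Lipschitz Hessian.*

The condition on $C$ is a normalization, obtained by scaling $\mathbf f$. It makes $\varphi$ a $1$-Lipschitz function.

**Definition 1 (consistent majorizer [3]).** A function $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is a **consistent majorizer** of $F$ if each $h(\cdot,\mathbf x)$ is a directionally differentiable upper bound on $F$ having the same value and directional derivatives as $F$ at $\mathbf x$, and each $h(\mathbf y,\cdot)$ is upper semicontinuous.

**Assumption 2.** *The function $h$ is a consistent majorizer of $F$, and there is $\alpha>0$ such that $h(\cdot,\mathbf x)$ is $\alpha$-strongly convex for all $\mathbf x$.*

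The measure $S$ is then nonnegative and lower semicontinuous [3, Lemma 3]. One possible choice of $h$ is the prox-linear majorizer

$$h_0(\mathbf y,\mathbf x):=\varphi\big(\mathbf f(\mathbf x)+\mathbf J(\mathbf x)(\mathbf y-\mathbf x)\big)+\tfrac L2\|\mathbf y-\mathbf x\|^2,$$

which by Assumption 1 satisfies

$$F(\mathbf y)\le h_0(\mathbf y,\mathbf x)\le F(\mathbf y)+L\|\mathbf y-\mathbf x\|^2. \tag{3}$$

Its measure is denoted by $S_0$. The next assumption is used only for the $\varepsilon^{-7/8}$ bound.

**Assumption 3 (nondegeneracy).** *There are $\sigma,\beta,M>0$ such that every $\mathbf x$ with $F(\mathbf x)\le F(\mathbf x^0)$ satisfies $\|\mathbf J(\mathbf x)\|\le M$ and*

$$\sigma^2\|\lambda-\lambda'\|^2\le\|\mathbf J(\mathbf x)^T(\lambda-\lambda')\|^2+L\langle\lambda-\lambda',\mathbf y-\mathbf y'\rangle \tag{4}$$

*for any two elements $(\mathbf y,\lambda),(\mathbf y',\lambda')$ of the set*

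$$\{(\mathbf y,\lambda):\lambda\in\partial\varphi(\mathbf y),\ \|\mathbf y-\mathbf f(\mathbf x)\|\le\beta,\ \|\mathbf J(\mathbf x)^T\lambda\|\le\beta\}.$$

The last term in (4) is nonnegative by the monotonicity of $\partial\varphi$. The assumption involves neither strict complementarity nor a second-order condition.

### 2.2 Examples

*Example 1 (polytopes).* Let $C$ be a polytope and let the level set $\{F\le F(\mathbf x^0)\}$ be bounded. Suppose that $\mathbf J(\mathbf x)^T$ is injective on $\operatorname{par}\partial\varphi(\mathbf f(\mathbf x))$ at every stationary point $\mathbf x$ of this set. For $F=\max_if_i$, this says that the active gradients are affinely independent.

Then Assumption 3 holds. Otherwise, for each $j$ there is a violation $(\mathbf x_j,\mathbf y_j,\lambda_j,\mathbf y_j',\lambda_j')$ of (4) with $\sigma=\beta=1/j$. Along a subsequence, $\mathbf x_j\to\mathbf x$ and $\lambda_j\to\lambda\in\partial\varphi(\mathbf f(\mathbf x))$ with $\mathbf J(\mathbf x)^T\lambda=\mathbf 0$, so $\mathbf x$ is stationary. Since $\varphi$ is polyhedral, $\lambda_j,\lambda_j'\in\partial\varphi(\mathbf f(\mathbf x))$ for large $j$. Injectivity then gives (4) for large $j$, a contradiction.

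*Example 2 (generic data).* Let $C$ be a polytope and let $\mathbf f$ be of class $C^\infty$. By Sard's theorem, almost every $\mathbf b\in\mathbb R^m$ has the property that $P_U\mathbf b$ is a regular value of $P_U\mathbf f:\mathbb R^n\to U$, for each $U=\operatorname{par}B$ with $B$ a face of $C$. If $\partial\varphi(\mathbf f(\mathbf x)-\mathbf b)=B$, then $P_U\mathbf f(\mathbf x)=P_U\mathbf b$, so $\mathbf J(\mathbf x)^T$ is injective on $U$. In particular, the source localization objective $\sum_i|\|\mathbf x-\mathbf a_i\|^2-b_i|$ of [3] satisfies Assumptions 1 and 3 for almost every $\mathbf b$.

*Example 3 (IMM itself is no faster).* Let $n=m=1$, $C=\{1\}$ and $f(x)=\cos(ax)$, with $a=(2K)^{-1/2}$ and $ax^0=\pi/3$. All the assumptions hold with $h=h_0$, $L=\rho=\sigma=\beta=M=1$ and $\Delta=3/2$. Exact MM gives $ax^{j+1}=ax^j+a^2\sin(ax^j)$. Hence $ax^j\in[\pi/3,2\pi/3]$ and $S(x^j)=\frac12a^2\sin^2(ax^j)\ge3/(16K)$ for all $j\le K$. Improving the order of (2) therefore requires a different method.

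## 3 Stationarity Measures and a Stationarity Test

It is enough to control $S_0$. Put $\chi:=1+2L/\alpha$.

**Lemma 1.** *Under Assumptions 1 and 2, $S\le\chi S_0$.*

*Proof.* Let $\theta=1/\chi$, so that $\frac\alpha2(1-\theta)=L\theta$. By (3), the inequality $F\le h(\cdot,\mathbf x)$ and strong convexity, every $\mathbf d$ satisfies

$$h_0(\mathbf x+\theta\mathbf d,\mathbf x)\le h(\mathbf x+\theta\mathbf d,\mathbf x)+L\theta^2\|\mathbf d\|^2\le(1-\theta)F(\mathbf x)+\theta h(\mathbf x+\mathbf d,\mathbf x).$$

Minimizing over $\mathbf d$ gives $S_0(\mathbf x)\ge\theta S(\mathbf x)$. □

The method works in rescaled units. Given a center $\mathbf x$ and an integer $R\ge64$, replace $\mathbf f$ by

$$\mathbf d\mapsto\frac1{\varepsilon_R}\mathbf f\Big(\mathbf x+\frac{L}{\rho R^2}\mathbf d\Big),\qquad\varepsilon_R:=\frac{L^3}{\rho^2R^4}. \tag{5}$$

The center becomes $\mathbf 0$, the constants of Assumption 1 become $1$ and $R^{-2}$, and $F,h_0,S_0$ are divided by $\varepsilon_R$. **Lemmas 2–7, Proposition 1 and Algorithm 1 are stated in these units, under Assumption 1.**

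Call a pair $(\mathbf y,\lambda)$ *admissible* if $\lambda\in\partial\varphi(\mathbf y)$, $\|\mathbf J(\mathbf 0)^T\lambda\|\le10R$, and $\|\mathbf y-\mathbf f(\mathbf 0)-\mathbf J(\mathbf 0)\mathbf d\|\le20R^2$ for some $\|\mathbf d\|\le10R$. We use nondegeneracy in the form

$$\text{(ND)}\qquad R^4\|\lambda-\lambda'\|^2\le\|\mathbf J(\mathbf 0)^T(\lambda-\lambda')\|^2+\langle\lambda-\lambda',\mathbf y-\mathbf y'\rangle\quad\text{for all admissible pairs.}$$

*Remark 1.* Suppose that Assumption 3 holds, that $\rho\ge L^2/\sigma$, and that $F(\mathbf x)\le F(\mathbf x^0)$. In the original units, an admissible pair satisfies

$$\|\mathbf J(\mathbf x)^T\lambda\|\le\frac{10L^2}{\rho R},\qquad\|\mathbf y-\mathbf f(\mathbf x)\|\le\frac{10ML}{\rho R}+\frac{20L^3}{\rho^2R^2}.$$

Both bounds are at most $\beta$ once $R\ge R_*$, where $R_*$ depends only on $L,\rho,\beta,M$. Rescaling (4) replaces $\sigma$ by $\sigma\rho R^2/L^2\ge R^2$. Hence (ND) holds for all $R\ge R_*$.

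**Definition 2 (test).** The **test at $\mathbf z$** computes a point $\mathbf z^+$ with $h_0(\mathbf z^+,\mathbf z)\le\min h_0(\cdot,\mathbf z)+1$. It **succeeds** if $\|\mathbf z^+-\mathbf z\|\le250$, and $\mathbf z^+$ is then called a **certificate**.

The test requires one evaluation and the approximate solution of one convex problem. No numerical constant in this paper has been optimized.

**Lemma 2.**

1. *Every certificate satisfies $S_0(\mathbf z^+)\le2\cdot10^5$.*
2. *Let $\lambda\in\partial\varphi(\mathbf y)$ and $\|\mathbf J(\mathbf z)^T\lambda\|\le115$, and put $v:=\|\mathbf f(\mathbf z)-\mathbf y\|$. The test at $\mathbf z$ succeeds in each of the following cases:*

   *(a) $v\le3$;*

   *(b) $v\le6R^2$, $\|\mathbf z\|\le2R$, the pair $(\mathbf y,\lambda)$ is admissible, and (ND) holds.*

*Proof.* Let $\mathbf l(\mathbf u):=\mathbf f(\mathbf z)+\mathbf J(\mathbf z)(\mathbf u-\mathbf z)$, let $\mathbf p$ minimize $h_0(\cdot,\mathbf z)$, and put $\mathbf y^+:=\mathbf l(\mathbf p)$. There is $\lambda^+\in\partial\varphi(\mathbf y^+)$ with $\mathbf p-\mathbf z=-\mathbf J(\mathbf z)^T\lambda^+$. Consequently, for all $\mathbf u$,

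$$h_0(\mathbf u,\mathbf z)-h_0(\mathbf p,\mathbf z)=\big[\varphi(\mathbf l(\mathbf u))-\langle\lambda^+,\mathbf l(\mathbf u)\rangle\big]+\tfrac12\|\mathbf u-\mathbf p\|^2.$$

At $\mathbf u=\mathbf z^+$ the bracket is thus at most $1$, and $\|\mathbf z^+-\mathbf p\|\le\sqrt2$.

1. Let $r=\|\mathbf z^+-\mathbf z\|$. Bounding $\varphi$ from below by $\langle\lambda^+,\cdot\rangle$ in $h_0(\cdot,\mathbf z^+)$ gives

$$S_0(\mathbf z^+)\le\varphi(\mathbf f(\mathbf z^+))-\langle\lambda^+,\mathbf f(\mathbf z^+)\rangle+\tfrac12\|\mathbf J(\mathbf z^+)^T\lambda^+\|^2.$$

We have $\|\mathbf f(\mathbf z^+)-\mathbf l(\mathbf z^+)\|\le r^2/2$ and $\|\mathbf J(\mathbf z^+)^T\lambda^+\|\le\|\mathbf p-\mathbf z\|+r\le2r+\sqrt2$. Therefore

$$S_0(\mathbf z^+)\le1+r^2+\tfrac12(2r+\sqrt2)^2\le3(r+1)^2\le2\cdot10^5.$$

2. Let $\mu=\lambda^+-\lambda$ and $X:=\|\mathbf J(\mathbf z)^T\mu\|^2+\langle\mu,\mathbf y^+-\mathbf y\rangle$. By monotonicity, $\|\mathbf J(\mathbf z)^T\mu\|\le\sqrt X$, so $\|\mathbf p-\mathbf z\|\le115+\sqrt X$. Substituting $\mathbf y^+=\mathbf f(\mathbf z)-\mathbf J(\mathbf z)\mathbf J(\mathbf z)^T(\lambda+\mu)$ yields

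$$X=\langle\mu,\mathbf f(\mathbf z)-\mathbf y\rangle-\langle\mathbf J(\mathbf z)^T\mu,\mathbf J(\mathbf z)^T\lambda\rangle\le v\|\mu\|+115\sqrt X. \tag{6}$$

Since $\|\mu\|\le2$, we obtain $\sqrt X\le115+\sqrt{2v}$ and $\|\mathbf p-\mathbf z\|\le230+\sqrt{2v}$. This proves case (a).

In case (b), the same estimate gives $\|\mathbf p-\mathbf z\|\le8R$. Hence $\|\mathbf p\|\le10R$, $\|\mathbf J(\mathbf 0)^T\lambda^+\|\le\|\mathbf p-\mathbf z\|+\|\mathbf z\|\le10R$, and

$$\|\mathbf y^+-\mathbf f(\mathbf 0)-\mathbf J(\mathbf 0)\mathbf p\|\le\tfrac12\|\mathbf z\|^2+\|\mathbf z\|\,\|\mathbf p-\mathbf z\|\le18R^2.$$

So $(\mathbf y^+,\lambda^+)$ is admissible. From (ND) and $\|\mathbf J(\mathbf 0)^T\mu\|\le\|\mathbf J(\mathbf z)^T\mu\|+2R\|\mu\|$ we get $R^4\|\mu\|^2\le2X+8R^2\|\mu\|^2$, and thus $\|\mu\|\le2\sqrt X/R^2$. Now (6) gives $\sqrt X\le127$, so $\|\mathbf z^+-\mathbf z\|\le242+\sqrt2$. □

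## 4 The Subspace Majorization-Minimization Method

### 4.1 Majorizers That Are Exact on a Subspace

We learn a quadratic model one direction at a time. For matrices $\mathbf A_1,\dots,\mathbf A_m$, write $\mathbf A_\mu:=\sum_i\mu_i\mathbf A_i$.

**Lemma 3.** *Let $\mathbf v_1,\dots,\mathbf v_p$ be orthonormal, with $p\le2R$, and let $\mathbf b_{il}:=R(\nabla f_i(\mathbf v_l/R)-\nabla f_i(\mathbf 0))$. There are symmetric matrices $\mathbf A_1,\dots,\mathbf A_m$ with $\|\mathbf A_\mu-\nabla^2(\mu^T\mathbf f)(\mathbf 0)\|\le\|\mu\|/R^2$ for all $\mu$ and*

$$\mathbf A_i\mathbf v_l=\mathbf b_{il}+\sum_{j<l}\big(\langle\mathbf b_{ij},\mathbf v_l\rangle-\langle\mathbf b_{il},\mathbf v_j\rangle\big)\mathbf v_j,\qquad l=1,\dots,p. \tag{7}$$

The method accesses the matrices only through (7). Each new direction costs one evaluation and leaves the earlier products unchanged. In the analysis we may therefore fix the matrices corresponding to all the directions generated at a given center. Define

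$$\mathbf Q(\mathbf d):=(\mathbf d^T\mathbf A_i\mathbf d)_{i=1}^m,\qquad\mathbf q(\mathbf d):=\mathbf f(\mathbf 0)+\mathbf J(\mathbf 0)\mathbf d+\tfrac12\mathbf Q(\mathbf d).$$

The Jacobian $\mathbf J_q$ of $\mathbf q$ satisfies $\mathbf J_q(\mathbf d)^T\lambda=\mathbf J(\mathbf 0)^T\lambda+\mathbf A_\lambda\mathbf d$. We have $\|\mathbf A_\mu\|\le2\|\mu\|$ and $\|\mathbf Q(\mathbf d)\|\le2\|\mathbf d\|^2$. Taylor's formula gives

$$\|\mathbf f(\mathbf d)-\mathbf q(\mathbf d)\|\le\frac{\|\mathbf d\|^3}{6R^2}+\frac12\ \ \text{if }\|\mathbf d\|\le R,\qquad\|\mathbf J(\mathbf d)-\mathbf J_q(\mathbf d)\|\le3\ \ \text{if }\|\mathbf d\|\le2R. \tag{8}$$

We smooth $\varphi$ by $\psi(\mathbf y):=\max_{\lambda\in C}\{\lambda^T\mathbf y-\frac12\|\lambda\|^2\}$. Then $\varphi-\frac12\le\psi\le\varphi$ and $\nabla\psi=P_C$, so $\psi$ is $1$-Lipschitz. Moreover, $P_C(\mathbf y)\in\partial\varphi(\mathbf y-P_C(\mathbf y))$.

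For the span $V$ of the directions generated so far, set

$$\mathbf q_V(\mathbf d):=\mathbf q(\mathbf d)-\tfrac12\mathbf Q(P_V^\perp\mathbf d),\qquad H_V(\mathbf d):=\psi(\mathbf q_V(\mathbf d))+2\|P_V^\perp\mathbf d\|^2.$$

These functions are computable from (7), because the $i$th component of $\mathbf Q(\mathbf d)-\mathbf Q(P_V^\perp\mathbf d)$ equals $\langle\mathbf A_iP_V\mathbf d,\,2\mathbf d-P_V\mathbf d\rangle$. The function $H_V$ majorizes the model:

$$H_V(\mathbf d)\ge\psi(\mathbf q(\mathbf d))+\|P_V^\perp\mathbf d\|^2,\quad\text{with equality for }\mathbf d\in V. \tag{9}$$

It will be minimized only locally and inexactly, in the following sense.

**Lemma 4.** *Let $\|\mathbf d\|<R$. A number of gradient steps on $H_V$ that is polynomial in $R$ and $\|\mathbf J(\mathbf 0)\|$ produces a point $\mathbf d'$ with $\|\mathbf d'\|\le R$ and*

$$H_V(\mathbf d')+\|\mathbf d'-\mathbf d\|\le H_V(\mathbf d),$$

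*such that either $\|\mathbf d'\|=R$ or $\|\nabla H_V(\mathbf d')\|\le1+1/R$.*

### 4.2 The Scheme

Below, $P_t:=P_{V_t}$ and $N:=\lceil\sqrt{mR}\rceil$.

**Algorithm 1.** *An epoch with center $\mathbf x$ and parameter $R$.*

- Rescale by (5). Set $\mathbf d_0=\mathbf 0$, $V_0=\{\mathbf 0\}$ and $E_0=\psi(\mathbf f(\mathbf 0))$.
- For $t=1,\dots,R$:
  1. Obtain $\mathbf d_t$ from $\mathbf d_{t-1}$ by Lemma 4 with $V=V_{t-1}$. Set $\mathbf w_t=P_V^\perp\mathbf d_t$, $\lambda_t=P_C(\mathbf q_V(\mathbf d_t))$ and $\mathbf y_t=\mathbf q_V(\mathbf d_t)-\lambda_t$.
  2. Form $V_t$ by adjoining to $V_{t-1}$ first $\mathbf d_t$ and then $\mathbf g_t:=\mathbf J_q(\mathbf d_t)^T\lambda_t$, computing (7) for each new basis vector. Set $E_t=\psi(\mathbf q(\mathbf d_t))$.
  3. If $E_0-E_t\ge R$, stop.
  4. If $\|\mathbf w_t\|<1$, apply the test at $\mathbf d_t$ and stop.
  5. If $t=2N$, perform the mixing step, and stop if it yields a certificate.
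- Return the last $\mathbf d_t$, and the certificate if one was found.

The *mixing step* is as follows. Let $I\subseteq\{1,\dots,2N\}$ consist of $N$ indices with the smallest values of $\|\mathbf w_s\|$. Form the matrix with columns $(1,\mathbf y_s,\lambda_s)\in\mathbb R^{2m+1}$, $s\in I$, and let $\Pi$ be the orthogonal projector of $\mathbb R^I$ on its row space. Put $\bar{\mathbf d}_s:=\sum_{l\in I}\Pi_{sl}\mathbf d_l$. If some $s\in I$ satisfies

$$\|\bar{\mathbf d}_s\|\le2R,\qquad\|\mathbf y_s-\mathbf f(\mathbf 0)-\mathbf J(\mathbf 0)\bar{\mathbf d}_s\|\le4R^2,\qquad\|\mathbf J_q(\bar{\mathbf d}_s)^T\lambda_s\|\le112, \tag{10}$$

apply the test at $\bar{\mathbf d}_s$ for one such $s$.

An ordinary average would destroy the relation $\lambda_s\in\partial\varphi(\mathbf y_s)$. The projector $\Pi$ leaves every pair $(\mathbf y_s,\lambda_s)$ unchanged, and its low rank still damps the residuals.

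**Algorithm 2.** *Subspace IMM for solving (1).*

- Input: $\mathbf x^0\in\mathbb R^n$, $\gamma\in(0,1]$, $L$ and $\rho$. Set $R=64$.
- For $j=0,1,\dots$:
  1. Run an epoch with center $\mathbf x^j$ and parameter $R$. Convert its output to the original units.
  2. Among the last point of the epoch and an approximate $\gamma$-vector at $\mathbf x^j$, let $\mathbf x^{j+1}$ be one with the smaller value of $F$.
  3. If the epoch found a certificate, output it and double $R$.

An iteration of Algorithm 2 whose epoch has length $t$ uses at most $2t+6\le8t$ evaluations.

### 4.3 Convergence Analysis

Call iteration $t$ of an epoch *regular* if $E_0-E_t<R$ and $\|\mathbf w_t\|\ge1$. Every iteration except possibly the last is regular. The *gain* $D$ of the epoch is the value of $E_0-E_t$ at its last iteration.

**Lemma 5.**

1. *Every iteration satisfies*
$$E_{t-1}-E_t\ge\|\mathbf d_t-\mathbf d_{t-1}\|+\|\mathbf w_t\|^2. \tag{11}$$
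2. *If $E_0-E_t<R$, then $\lambda_t\in\partial\varphi(\mathbf y_t)$ and*
$$\|P_{t-1}\mathbf g_t\|\le1+\tfrac1R,\qquad\|\mathbf g_t\|\le2+6\|\mathbf w_t\|,\qquad\|\mathbf y_t-\mathbf q(\mathbf d_t)\|\le1+\|\mathbf w_t\|^2, \tag{12}$$
$$\|\mathbf J(\mathbf 0)^T\lambda_t\|\le4R,\qquad\|\mathbf y_t-\mathbf f(\mathbf 0)-\mathbf J(\mathbf 0)\mathbf d_t\|\le2R^2. \tag{13}$$
*In particular, $(\mathbf y_t,\lambda_t)$ is admissible.*
3. *The epoch stops in step 3, 4 or 5 at some $t\le\min\{R,D+1\}$. If it finds no certificate, then $D\ge R^{2/3}$ and $F(\mathbf 0)-F(\mathbf d_t)\ge D/2$.*

*Proof.* 1. Since $\mathbf d_{t-1}\in V_{t-1}$, this follows from (9) and Lemma 4.

2. By (11), $\|\mathbf d_t\|<R$ and $\|\mathbf w_t\|^2<R$. Hence the gradient bound of Lemma 4 holds. Differentiating $H_V$ gives

$$\mathbf g_t=\nabla H_{V_{t-1}}(\mathbf d_t)+P_{t-1}^\perp\mathbf A_{\lambda_t}\mathbf w_t-4\mathbf w_t,$$

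which proves the first two bounds in (12). The third follows from $\mathbf y_t-\mathbf q(\mathbf d_t)=-\lambda_t-\frac12\mathbf Q(\mathbf w_t)$. The inclusion is the property of $P_C$ noted above. The two quantities in (13) are at most $2+6\sqrt R+2R$ and $R^2+1+R$, respectively.

3. By (11), a regular iteration satisfies $t\le E_0-E_t<R$. This proves the first assertion. If $D<R^{2/3}$ and no certificate is found, the epoch stops in step 4 with $\|\mathbf d_t\|<R^{2/3}$. By (8) and (12), $\|\mathbf J(\mathbf d_t)^T\lambda_t\|\le11$ and $\|\mathbf f(\mathbf d_t)-\mathbf y_t\|\le3$. The test then succeeds by case (a) of Lemma 2, a contradiction. Finally, using (8), $\|\mathbf d_t\|\le\min\{R,D\}$ and $D\ge16$,

$$F(\mathbf 0)-F(\mathbf d_t)\ge E_0-\Big(E_t+1+\frac{\|\mathbf d_t\|^3}{6R^2}\Big)\ge\frac56D-1\ge\frac D2.\qquad\square$$

**Lemma 6 (mixing).** *Suppose that (ND) holds. Then the epoch has at most $2N$ iterations, and it either finds a certificate or has gain $D\ge R$.*

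*Proof.* A test in step 4 succeeds by (8), (12), (13) and case (b) of Lemma 2. It remains to show that the mixing step, if reached, yields a certificate. In that case iterations $1,\dots,2N$ are regular.

*The multipliers are close.* Let $\mathbf c_s:=\mathbf y_s-\mathbf f(\mathbf 0)-\mathbf J(\mathbf 0)\mathbf d_s$. For $\mu=\lambda_s-\lambda_l$, (13) gives $\|\mathbf J(\mathbf 0)^T\mu\|\le8R$ and

$$\langle\mu,\mathbf y_s-\mathbf y_l\rangle=\langle\mathbf J(\mathbf 0)^T\mu,\mathbf d_s-\mathbf d_l\rangle+\langle\mu,\mathbf c_s-\mathbf c_l\rangle\le24R^2.$$

By (ND), $\|\mu\|\le10/R$. Fix $l_0\in I$ and put $\mu_s:=\lambda_s-\lambda_{l_0}$. Then $\|\mathbf A_{\mu_s}\|\le20/R$.

*The effect of $\Pi$.* For a family of vectors $\mathbf u=(\mathbf u_s)_{s\in I}$, write

$$\bar{\mathbf u}_s:=\sum_{l\in I}\Pi_{sl}\mathbf u_l,\qquad[\mathbf u]:=\Big(\frac1N\sum_{s\in I}\|\mathbf u_s\|^2\Big)^{1/2}.$$

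Since $\Pi$ is an orthogonal projector, $[\bar{\mathbf u}]\le[\mathbf u]$. It fixes constant families and the families $(\mathbf y_s)$ and $(\lambda_s)$. Therefore

$$[\bar{\mathbf d}]\le R,\qquad\bar{\mathbf c}_s=\mathbf y_s-\mathbf f(\mathbf 0)-\mathbf J(\mathbf 0)\bar{\mathbf d}_s,\qquad[\bar{\mathbf c}]\le2R^2.$$

Split $\mathbf g_s=\mathbf e_s+\mathbf r_s$ with $\mathbf e_s=P_{s-1}\mathbf g_s$. By (12), $[\bar{\mathbf e}]\le2$. The vectors $\mathbf r_s\in V_s\cap V_{s-1}^\perp$ are mutually orthogonal. By (11) and the choice of $I$, we have $\|\mathbf r_s\|^2\le64\|\mathbf w_s\|^2\le64R/N$ for $s\in I$. Since $\sum_{s,l}\Pi_{sl}^2=\operatorname{rank}\Pi\le3m$,

$$[\bar{\mathbf r}]^2=\frac1N\sum_{s,l\in I}\Pi_{sl}^2\|\mathbf r_l\|^2\le\frac{192\,mR}{N^2}<14^2.$$

Hence $[\bar{\mathbf g}]\le16$.

Now put $\mathbf u_s:=\mathbf A_{\mu_s}\mathbf d_s$. Applying $\Pi$ to $\mathbf g_s=\mathbf J(\mathbf 0)^T\lambda_s+\mathbf A_{\lambda_{l_0}}\mathbf d_s+\mathbf u_s$ gives

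$$\mathbf J_q(\bar{\mathbf d}_s)^T\lambda_s=\bar{\mathbf g}_s-\bar{\mathbf u}_s+\mathbf A_{\mu_s}\bar{\mathbf d}_s.$$

The $[\cdot]$-norm of this family is at most $16+20+20=56$.

*Conclusion.* By Markov's inequality, each condition in (10) fails for at most a quarter of the indices. So some $s\in I$ satisfies all three. For any such $s$, (8) gives $\|\mathbf J(\bar{\mathbf d}_s)^T\lambda_s\|\le115$, and $\|\mathbf f(\bar{\mathbf d}_s)-\mathbf y_s\|\le4R^2+\frac12\|\bar{\mathbf d}_s\|^2\le6R^2$. The test succeeds by case (b) of Lemma 2. □

We return to the original units. Let $K(\varepsilon)$ be the number of evaluations made by Algorithm 2 until it outputs a point $\mathbf z$ with $S(\mathbf z)\le\varepsilon$.

**Theorem 1 (Convergence of subspace IMM).** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. With an absolute constant $c$, Algorithm 2 has the following properties.*

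1. *$F(\mathbf x^j)-F(\mathbf x^{j+1})\ge\gamma S(\mathbf x^j)$ for all $j$. The bound (2) holds, and every accumulation point of $\{\mathbf x^j\}$ is strongly stationary.*
2. *$K(\varepsilon)\le c\,\chi\Delta/\varepsilon+O(\varepsilon^{-1/4})$.*
3. *If Assumption 3 also holds and $\rho$ is chosen with $\rho\ge L^2/\sigma$, then*
$$K(\varepsilon)\le c\sqrt m\,\frac{\Delta\,\rho^{1/4}}{L^{3/8}}\Big(\frac\chi\varepsilon\Big)^{7/8}+O(\varepsilon^{-1/8}).$$
*Thus the best point output within $K$ evaluations satisfies $S=O(K^{-8/7})$.*

*The implied constants depend only on $L,\rho,\alpha,\Delta$ and, in part 3, on $m,\beta,M$.*

*Proof.* 1. If $\mathbf y$ is an approximate $\gamma$-vector at $\mathbf x^j$, then $F(\mathbf y)\le h(\mathbf y,\mathbf x^j)\le F(\mathbf x^j)-\gamma S(\mathbf x^j)$. This gives the decrease. As in [3], summation yields (2) and $S(\mathbf x^j)\to0$, and lower semicontinuity gives $S=0$ at accumulation points.

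2. Fix a value of $R$. By Lemma 5, each epoch with this parameter and no certificate has gain $D\ge R^{2/3}$ and decreases $F$ by at least $\varepsilon_RD/2$. The gains of these epochs therefore satisfy

$$\sum D\le2\Delta/\varepsilon_R. \tag{14}$$

So there are finitely many of them, and they are followed by an epoch with a certificate $\mathbf z$. By Lemmas 1 and 2, $S(\mathbf z)\le2\cdot10^5\chi\varepsilon_R$. It thus suffices to count the evaluations for $R=64,128,\dots,R_\varepsilon$, where $R_\varepsilon$ is the first value that makes this bound at most $\varepsilon$. We have

$$R_\varepsilon\le\max\Big\{64,\ 2\Big(\frac{2\cdot10^5\chi L^3}{\rho^2\varepsilon}\Big)^{1/4}\Big\}. \tag{15}$$

An epoch without a certificate has length at most $2D$, and every epoch has length at most $R$. By (14), the value $R$ costs at most $32\Delta/\varepsilon_R+8R$ evaluations. Summing the geometric series up to $R_\varepsilon$ proves the claim.

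3. By part 1, every center satisfies $F(\mathbf x^j)\le F(\mathbf x^0)$. By Remark 1, Lemma 6 applies whenever $R\ge R_*$. For such $R$, each epoch has length at most $2N\le4\sqrt{mR}$. By (14), there are at most $2\Delta/(R\varepsilon_R)+1$ epochs. They cost at most

$$32\sqrt{mR}\Big(\frac{2\Delta}{R\varepsilon_R}+1\Big)=64\sqrt m\,\frac{\Delta\rho^2}{L^3}R^{7/2}+32\sqrt{mR}$$

evaluations. By the count in part 2, the values $R<R_*$ cost an amount independent of $\varepsilon$. Summing and using (15) completes the proof. □

*Remark 2.* When $C$ is a singleton, Assumption 3 reduces to a bound on the Jacobian, and part 3 recovers the order obtained in [14]. Even in that smooth case, no deterministic first-order method has a dimension-free bound of smaller order than $\varepsilon^{-6/7}$ [6, Part II].

## 5 Applying the Method to Polyhedral Compositions

Without Assumption 3, the multipliers in an epoch need not be close, and the mixing step may fail. For polytopes we show directly that a long epoch has a superlinear gain. Put $a_s:=\|\mathbf w_s\|^2$. By (12), a regular iteration satisfies

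$$a_s\ge1,\qquad\|\mathbf g_s\|\le8\sqrt{a_s},\qquad\|\mathbf y_s-\mathbf q(\mathbf d_s)\|\le2a_s. \tag{16}$$

**Lemma 7.** *Fix a regular iteration $t$. For $0\le s<t$ define*

$$\mathbf u_s:=\mathbf d_t-\mathbf d_s,\qquad Y_s:=E_s-E_t,\qquad Z_s:=Y_s-\|P_s\mathbf u_s\|.$$

*Let $1\le s<t$ and $\xi_s:=\|(P_s-P_{s-1})\mathbf u_s\|$. Then the following hold.*

1. *$Z_{s-1}\ge Z_s+1+\xi_s^2/(2Y_s)$ and $Z_s\ge t-s$.*
2. *Suppose that $\partial\varphi(\mathbf y_s)=\partial\varphi(\mathbf y_t)=:B$, and that $\lambda_t-\lambda_s=\nu+\nu'$ with $\nu\in\operatorname{par}B$ and $\|\nu\|\le2$. Then*
$$Z_s\le8\sqrt{a_s}\,\xi_s+\|\mathbf J_q(\mathbf d_t)^T\nu\|\,\|\mathbf u_s\|+\|\nu'\|\,\|\mathbf u_s\|^2+15a_s+23a_t.$$

*Proof.* By (11), $\|\mathbf u_s\|\le Y_s$ and $1\le Y_s<R$.

1. We have

$$\|P_{s-1}\mathbf u_s\|=\big(\|P_s\mathbf u_s\|^2-\xi_s^2\big)^{1/2}\le\|P_s\mathbf u_s\|-\frac{\xi_s^2}{2Y_s}.$$

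Also $\|P_{s-1}\mathbf u_{s-1}\|\le\|P_{s-1}\mathbf u_s\|+\|\mathbf d_s-\mathbf d_{s-1}\|$, while $Y_{s-1}\ge Y_s+\|\mathbf d_s-\mathbf d_{s-1}\|+1$ by (11). These give the recursion. Since $Z_{t-1}\ge1$ by (11), induction gives $Z_s\ge t-s$.

2. Let $\mu=\lambda_t-\lambda_s$ and $\bar\lambda=(\lambda_s+\lambda_t)/2\in B$. For $l\in\{s,t\}$ we have $\varphi(\mathbf y_l)=\bar\lambda^T\mathbf y_l$, so (16) gives $|E_l-\bar\lambda^T\mathbf q(\mathbf d_l)|\le\frac12+4a_l\le5a_l$. Since $\mathbf q$ is quadratic, $\mathbf q(\mathbf d_t)-\mathbf q(\mathbf d_s)=\frac12(\mathbf J_q(\mathbf d_s)+\mathbf J_q(\mathbf d_t))\mathbf u_s$. It follows that

$$2\bar\lambda^T(\mathbf q(\mathbf d_t)-\mathbf q(\mathbf d_s))=\langle\mathbf g_s+\mathbf g_t,\mathbf u_s\rangle-\tfrac12\mu^T\mathbf Q(\mathbf u_s),$$

and hence

$$2Y_s\le-\langle\mathbf g_s+\mathbf g_t,\mathbf u_s\rangle+\tfrac12\mu^T\mathbf Q(\mathbf u_s)+10(a_s+a_t).$$

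Note that $P_{t-1}^\perp\mathbf u_s=\mathbf w_t$ and $\mathbf g_s\in V_s$. By (12) and (16),

$$-\langle\mathbf g_t,\mathbf u_s\rangle\le Y_s+1+8a_t,\qquad-\langle\mathbf g_s,\mathbf u_s\rangle\le\|P_s\mathbf u_s\|+1+8\sqrt{a_s}\,\xi_s.$$

Therefore

$$Z_s\le8\sqrt{a_s}\,\xi_s+\tfrac12\mu^T\mathbf Q(\mathbf u_s)+11a_s+19a_t. \tag{17}$$

Since $\nu\in\operatorname{par}B$, we have $\nu^T\mathbf y_s=\nu^T\mathbf y_t=0$. The identity $\frac12\mathbf Q(\mathbf u_s)=\mathbf J_q(\mathbf d_t)\mathbf u_s-\mathbf q(\mathbf d_t)+\mathbf q(\mathbf d_s)$ and (16) then give

$$\tfrac12\nu^T\mathbf Q(\mathbf u_s)\le\|\mathbf J_q(\mathbf d_t)^T\nu\|\,\|\mathbf u_s\|+4(a_s+a_t).$$

Finally, $\frac12\nu'^T\mathbf Q(\mathbf u_s)\le\|\nu'\|\,\|\mathbf u_s\|^2$. Substituting both bounds in (17) finishes the proof. □

We apply the lemma with $\nu$ along the small singular directions of the Jacobian and $\nu'$ along the large ones. There are at most $\dim C$ singular values, so one of $\dim C+1$ prescribed gaps separates the two groups.

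**Proposition 1.** *Let $C$ be a polytope of dimension $k$, and let $\vartheta:=1/(4(2k+1)^k)$. There is a constant $c_C$, depending only on $k$ and the number $N_C$ of faces of $C$, such that whenever the first $T\ge1$ iterations of an epoch are regular,*

$$T\le c_C\,(E_0-E_T)^{1-\vartheta}.$$

*Proof.* Put $D_T:=E_0-E_T\ge T$ and $G:=2D_T/T\ge2$.

*Step 1: good indices.* Call $t\in\{1,\dots,T\}$ *good* if $E_s-E_t\le G(t-s)$ for all $0\le s<t$. The running maximum of $E_t+Gt$ increases only at good indices, and by at most $G$ each time. Its total increase is at least $GT-D_T=GT/2$. Hence at least $T/2$ indices are good. By (11), a good index satisfies $a_t\le G$.

*Step 2: scales.* Define

$$W:=5000\,G^2\ln(2D_T),\qquad\Gamma:=\lceil5(k+1)N_CW\rceil,\qquad\omega_0:=\frac1{8G},$$

and, for $p=0,\dots,k$,

$$\tau_p:=\Gamma^{2(2k+1)^p-1},\qquad\omega_{p+1}:=72\,G^3\tau_p^2,\qquad\eta_p:=\frac1{4G\omega_p}.$$

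The numbers $\omega_p$ are increasing. For each $p$ we partition $C$ into at most $\tau_p/\Gamma$ *cells* of diameter at most $\eta_p$. For $p=0$ one cell suffices, since $\eta_0=2$. For $p\ge1$, the volume bound for covering a $k$-dimensional unit ball gives at most

$$(1+4/\eta_p)^k\le(1440\,G^4\tau_{p-1}^2)^k\le(\Gamma\tau_{p-1})^{2k}\le\tau_p/\Gamma$$

cells.

For a good index $t$, the restriction of $\mathbf J_q(\mathbf d_t)^T$ to $\operatorname{par}\partial\varphi(\mathbf y_t)$ has at most $k$ singular values, zeros included. So one of the $k+1$ disjoint intervals $(\omega_p,\omega_{p+1})$ contains none of them. The least such $p$ is the *level* of $t$.

For each $p$, cut $\{1,\dots,T\}$ into $\lceil T/\tau_p\rceil$ consecutive blocks of length at most $\tau_p$. Put two good indices in the same *class* if they have the same level $p$, lie in the same block, have multipliers in the same cell, and have the same face $\partial\varphi(\mathbf y_\cdot)$.

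*Step 3: a class has at most $W$ elements.* Let $t$ be the largest index in a class of level $p$, and use the notation of Lemma 7. Let $s$ belong to the class, with $\ell:=t-s\ge152G$. Then $\ell\le\tau_p$ and $\|\mathbf u_s\|\le Y_s\le G\ell$. By (16), the difference $\mu=\lambda_t-\lambda_s$ satisfies

$$\|\mathbf J_q(\mathbf d_t)^T\mu\|=\|\mathbf g_t-\mathbf g_s-\mathbf A_{\lambda_s}\mathbf u_s\|\le16\sqrt G+2G\ell\le18G\ell.$$

Within $\operatorname{par}\partial\varphi(\mathbf y_t)$, decompose $\mu=\nu+\nu'$ along the singular directions with singular values at most $\omega_p$ and at least $\omega_{p+1}$, respectively. The two components are orthogonal, and so are their images. Hence

$$\|\nu\|\le\eta_p\le2,\qquad\|\mathbf J_q(\mathbf d_t)^T\nu\|\le\omega_p\eta_p=\frac1{4G},\qquad\|\nu'\|\le\frac{18G\ell}{\omega_{p+1}}\le\frac1{4G^2\ell}.$$

Lemma 7 gives

$$Z_s\le8\sqrt G\,\xi_s+\frac\ell4+\frac\ell4+38G\le8\sqrt G\,\xi_s+\frac34Z_s,$$

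so $\xi_s\ge Z_s/(32\sqrt G)$. By part 1 of that lemma,

$$Z_{s-1}\ge Z_s+\frac{Z_s^2}{2048\,G^2\ell}\ge\Big(1+\frac1{2048\,G^2}\Big)Z_s.$$

Since $1\le Z_{t-1}\le\dots\le Z_0\le D_T$, there are at most $4096\,G^2\ln D_T$ such indices $s$. The class has at most $152G+1\le77G^2$ other elements. Its size is therefore at most $W$.

*Step 4: counting.* Suppose that $T\ge\tau_k$. Then the number of classes of level $p$ is at most $(2T/\tau_p)(\tau_p/\Gamma)N_C$. The number of good indices is thus at most $2(k+1)N_CWT/\Gamma\le2T/5$, contradicting Step 1.

Hence $T<\Gamma^b$, where $b=2(2k+1)^k-1$. We have $\Gamma\le c'(D_T/T)^2\ln(2D_T)$ with $c'=2\cdot10^5(k+1)N_C$. It follows that

$$T\le\big(c'\ln(2D_T)\big)^{1/2}D_T^{\,1-1/(2b+1)}.$$

Since $\vartheta=1/(2b+2)<1/(2b+1)$, the claim follows. □

**Theorem 2 (Polyhedral compositions).** *Suppose that Assumptions 1 and 2 hold and that $C$ is a polytope of dimension $k$. Then, for $\varepsilon\in(0,1]$, Algorithm 2 satisfies*

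$$K(\varepsilon)=O(\varepsilon^{-1+\delta}),\qquad\delta:=\frac1{24(2k+1)^k}.$$

*Thus the best point output within $K$ evaluations satisfies $S=O(K^{-1-\delta})$. The implied constants depend only on $L,\rho,\alpha,\Delta,k$ and $N_C$.*

*Proof.* Fix $R$. An epoch without a certificate has gain $D\ge R^{2/3}$. By Proposition 1, its length is at most

$$1+c_CD^{1-\vartheta}\le(1+c_C)\,D\,R^{-2\vartheta/3}.$$

By (14), the value $R$ costs at most

$$16(1+c_C)\frac{\Delta\rho^2}{L^3}R^{4-2\vartheta/3}+8R$$

evaluations. Since $4-2\vartheta/3=4(1-\delta)$, summing up to the value $R_\varepsilon$ in (15) gives the result. □

*Remark 3.* Theorem 2 covers finite minimax and $\ell_1$ problems with a fixed number of components satisfying Assumption 1, however degenerate they are. For these classes, the order $1/K$ in (2) is therefore never optimal. The exponent $\delta$ decreases rapidly with $k$, and we do not know whether an exponent independent of $k$ is possible without Assumption 3.

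## Appendix - Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Complete $\mathbf v_1,\dots,\mathbf v_p$ to an orthonormal basis. Define the symmetric matrix $\mathbf A_i$ by its entries with $j\ge l$:

$$\mathbf v_j^T\mathbf A_i\mathbf v_l:=\begin{cases}\langle\mathbf b_{il},\mathbf v_j\rangle,&l\le p,\\ \mathbf v_j^T\nabla^2f_i(\mathbf 0)\mathbf v_l,&l>p.\end{cases}$$

Then (7) holds. Taylor's formula gives

$$\Big\|\sum_i\mu_i\mathbf b_{il}-\nabla^2(\mu^T\mathbf f)(\mathbf 0)\mathbf v_l\Big\|\le\frac{\|\mu\|}{2R^3}.$$

So the Frobenius norm of $\mathbf A_\mu-\nabla^2(\mu^T\mathbf f)(\mathbf 0)$ is at most $\sqrt{2p}\,\|\mu\|/(2R^3)\le\|\mu\|/R^2$. □

*Proof of Lemma 4.* The Hessian of $\mu^T\mathbf q_V$ has norm at most $4\|\mu\|$. On the ball of radius $R$, the function $H_V$ is therefore $(\|\mathbf J(\mathbf 0)\|+8R)$-Lipschitz, and its gradient is Lipschitz with constant $\Lambda:=(\|\mathbf J(\mathbf 0)\|+4R)^2+8$.

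While $\|\nabla H_V\|>1+1/R$, take a step of length $2/(R\Lambda)$ in the direction of the negative gradient. If a step reaches the boundary of the ball, truncate it there and stop. A step of length $s\le2/(R\Lambda)$ decreases $H_V$ by at least $s(1+1/R)-\Lambda s^2/2\ge s$. The required inequality follows by summation and the triangle inequality. The number of steps is at most $1+R^2\Lambda(\|\mathbf J(\mathbf 0)\|+8R)$. □
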